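# Coherent Representations at Every Scale: The Optimal Interleaving of Samples and Features

Claude

*Autonomous unpublished manuscript*

## Abstract

The activations of a network layer form a matrix whose rows are samples and whose columns are features. Gaukstad et al. (2026) proved that if this matrix is $\epsilon$-coherent and its barycentric maps are affine and $1$-Lipschitz, then the Vietoris–Rips filtrations of its rows and columns are interleaved with shift $t\mapsto t+\sqrt\epsilon$. We determine the best possible shift. It is $h(t)=\sqrt{\epsilon+2t^2}$ for $t\le\sqrt{\epsilon/2}$ and $h(t)=t+\sqrt{\epsilon/2}$ afterwards, which is strictly smaller at every positive scale. The proof needs no affine extension and allows any Lipschitz constant $\kappa\ge1$, for which the shift is $h(\kappa t)$. A Borsuk–Ulam type obstruction shows that this value cannot be lowered for any $\epsilon>0$, $\kappa\ge1$ and $t>0$. For the squared normalization kernel used in training, we also obtain an interleaving with no Lipschitz assumption, whose error depends only on $\epsilon$ and on the spread of the row and column norms.

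## 1 Introduction

A layer of a neural network defines two point clouds. A sample is the vector of activations it causes, and a feature is the vector of its responses across the data. If the two clouds have the same shape, then structure found among the features can be read as structure in the data. For binary matrices and suitable complexes this always happens (Dowker, 1952). For real matrices and Euclidean distances it has to be imposed.

Gaukstad et al. (2026) impose it through *coherence*, which bounds four weighted second moments by a number $\epsilon$. Their main result, Theorem 3.12, sends each sample to the barycenter of its features and then rounds that barycenter to the nearest feature. Rounding moves a point by at most $\sqrt\epsilon$, so if the barycentric maps are non-expanding, the Vietoris–Rips filtrations are $\sqrt\epsilon$-interleaved.

This argument uses only that a barycenter is *near* some feature. But a barycenter is also *surrounded* by features, so the direction of rounding can be chosen. We round each simplex towards its own center, and we show that no method does better in general.

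### 1.1 Contributions

1. **A smaller shift under weaker hypotheses.** We replace $t+\sqrt\epsilon$ by $h(t)$, and by $h(\kappa t)$ for $\kappa$-Lipschitz maps (Theorem 3.5). The Lipschitz condition is required only on the actual rows and columns, so every coherent matrix satisfies it for some computable $\kappa$.
2. **Optimality at every scale.** No shift that is valid for all such matrices is smaller than $h(\kappa t)$ at any $t>0$, whichever maps are used (Theorem 4.3).
3. **Removing the Lipschitz assumption.** For the squared kernel, a coherent matrix whose row and column norms lie in an interval of length $b$ has $(\frac85\sqrt\epsilon+b/\sqrt2)$-interleaved filtrations (Theorem 5.2).

### 1.2 Related Work

**Coherence.** The definitions and the problem are due to Gaukstad et al. (2026), and we know of no later improvement of their bound. Their proof is a contiguity argument of the kind used for Gromov–Hausdorff stability (Chazal et al., 2014).

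**Barycenters and circumcenters.** Treating a barycenter as a point weighted by its variance is standard in work on the distance to a measure (Guibas et al., 2013). Circumcenters and Jung's theorem are established tools for shrinking Rips simplices in shape reconstruction (Attali et al., 2013; Majhi, 2025). The shrinking transformations of Oudot and Waas (2026) are closest to our map $J$ below. We shrink only part of the way and balance the gain against the variance.

**Models of Rips complexes.** Virk (2021) describes Rips complexes as nerves, and Lim et al. (2024) describe them as neighborhoods in injective spaces. Our model by convex sets is another nerve description. Its proof follows the barycentric star argument of Bauer et al. (2023).

**Lower bounds.** The characteristic class in Section 4 is the classical obstruction for $(\mathbb Z/2)^q$ acting on a product of spheres (Fadell and Husseini, 1988). Adams et al. (2023) relate Borsuk–Ulam theorems to Rips complexes of spheres. Inequality (4) below is a form of Le Cam's two-point argument; see Nishiyama (2020) for a tight bound of this type.

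## 2 Background

For a finite Euclidean set $P$, the complex $\mathrm{VR}_t(P)$ consists of the non-empty subsets of diameter at most $2t$. We identify complexes with their realizations.

A *shift* is a non-decreasing function $u:[0,\infty)\to[0,\infty)$ with $u(t)\ge t$. A *$u$-interleaving* of filtrations $K$ and $L$ consists of continuous maps $f_t:K_t\to L_{u(t)}$ and $g_t:L_t\to K_{u(t)}$ that commute with the inclusions up to homotopy, such that $g_{u(t)}f_t$ and $f_{u(t)}g_t$ are homotopic to inclusions (compare Bubenik et al., 2015). For a number $\delta$, a *$\delta$-interleaving* is the case $u(t)=t+\delta$.

The *variance* of a random point $\xi$ is $\operatorname{Var}\xi=\mathbb E\|\xi-\mathbb E\xi\|^2$. We repeatedly use the identity
$$\mathbb E\|p-\xi\|^2=\|p-\mathbb E\xi\|^2+\operatorname{Var}\xi. \tag{1}$$
Appendix A lists the other standard facts we need.

## 3 Coherent Matrices at Every Scale

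Let $M\in\mathbb R_+^{m\times n}$ have non-zero rows $\mathcal R=\{r_i\}$ and non-zero columns $\mathcal C=\{c_j\}$. A *normalization kernel* is a continuous map from non-zero non-negative vectors to probability vectors. Fix one kernel for rows and one for columns, and let $w^{(i)}$ and $v^{(j)}$ be the images of $r_i$ and $c_j$.

**Definition 3.1** (Gaukstad et al., 2026). The *barycentric maps* are
$$\phi(r_i)=\sum_jw^{(i)}_jc_j,\qquad \psi(c_j)=\sum_iv^{(j)}_ir_i.$$
The matrix is *$\epsilon$-local* if, for every row and every column,
$$\sum_jw^{(i)}_j\|\phi(r_i)-c_j\|^2\le\epsilon,\qquad \sum_iv^{(j)}_i\|\psi(c_j)-r_i\|^2\le\epsilon.$$
It is *$\epsilon$-covered* if, for every row and every column,
$$\sum_jw^{(i)}_j\|r_i-\psi(c_j)\|^2\le\epsilon,\qquad \sum_iv^{(j)}_i\|c_j-\phi(r_i)\|^2\le\epsilon.$$
It is *$\epsilon$-coherent* if both hold. The *snapping maps* send $r$ to a column $\Phi(r)$ nearest to $\phi(r)$, and $c$ to a row $\Psi(c)$ nearest to $\psi(c)$.

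When $\epsilon=0$, the maps $\phi$ and $\psi$ are inverse bijections between $\mathcal R$ and $\mathcal C$. We therefore take $\epsilon>0$ and write
$$\eta=\sqrt\epsilon,\qquad h(t)=\begin{cases}\sqrt{\epsilon+2t^2},&0\le t\le\eta/\sqrt2,\\ t+\eta/\sqrt2,&t\ge\eta/\sqrt2.\end{cases}$$
The function $h$ is a continuous shift, and $h(t)<t+\eta$ for every $t>0$.

Our rounding depends on a whole simplex, so it is not a map on vertices. We describe it in a more flexible model of the Rips complex.

**Definition 3.2.** A *body* is a non-empty compact convex set. For $A\subset\mathbb R^d$, let $X_t(A)$ be the space of bodies that meet $A$ and have diameter at most $2t$, with the Hausdorff metric. For finite $P$, let $\operatorname{Bar}(P)$ be the set of means of probability measures on $P$ with variance at most $\epsilon$.

Thus $P\subset\operatorname{Bar}(P)$, and locality gives $\phi(\mathcal R)\subset\operatorname{Bar}(\mathcal C)$ and $\psi(\mathcal C)\subset\operatorname{Bar}(\mathcal R)$.

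**Proposition 3.3.** *For finite $P$ there are homotopy equivalences $\Gamma:\mathrm{VR}_t(P)\to X_t(P)$ that commute with the inclusions.*

*Proof sketch.* The bodies through a given point of $P$ form a set that is convex under Minkowski combinations. These sets cover $X_t(P)$, and their nerve is $\mathrm{VR}_t(P)$. Appendix B gives the complete proof of this and of every later statement.

Let $\mathbb B(z,\varrho)$ be the smallest closed ball containing a body $K$. We shrink $K$ towards $z$ and then thicken it:
$$J(K)=(1-\tau)K+\tau z+\mathbb B(0,a),\qquad \tau=\frac{\eta}{\max(\eta,\varrho)},\quad a=\sqrt{\tau^2\varrho^2+\epsilon}. \tag{2}$$

**Proposition 3.4.** *We have $K\subset J(K)$, and $J$ maps $X_t(\operatorname{Bar}(P))$ continuously into $X_{h(t)}(P)$.*

*Proof sketch.* A barycenter moves by at most $\tau\varrho$, so by (1) it ends within distance $a$ of $P$. Jung's theorem bounds the new diameter.

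We can now state the main result.

**Theorem 3.5.** *Let $M$ be $\epsilon$-coherent. Suppose that $\phi$ and $\psi$ are $\kappa$-Lipschitz on the finite sets $\mathcal R$ and $\mathcal C$, where $\kappa\ge1$. Then $\mathrm{VR}(\mathcal R)$ and $\mathrm{VR}(\mathcal C)$ are $u$-interleaved for*
$$u(t)=h(\kappa t).$$
*After inclusion into scale $\kappa t+\eta$, the interleaving maps are homotopic to $\Phi$ and $\Psi$.*

*Proof sketch.* Extend $\phi$ and $\psi$ by Kirszbraun's theorem, and use $K\mapsto J(\operatorname{conv}\phi(K))$ and its dual. For the round trip we join two bodies by a Minkowski segment. Covering lets us construct, at each point of the segment, a random element of $\operatorname{Bar}(\mathcal R)$ whose variance is so small that the body must contain one of its values.

The case $\kappa=1$ implies Theorem 3.12 of Gaukstad et al., including its assertion about the snapping maps. At all scales $t\ge\sqrt{\epsilon/2}$ it lowers the error from $\sqrt\epsilon$ to $\sqrt{\epsilon/2}$.

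**Remark 3.6.** The earlier proof uses affine extensions of $\phi$ and $\psi$ to the convex hulls. These need not exist when the rows are affinely dependent, as they are whenever $m>n+1$. Theorem 3.5 does not use them.

Remark 3.13 of Gaukstad et al. asserts an additive $\kappa\eta$-interleaving for $\kappa$-Lipschitz maps. This needs correction. With the $L^1$ or the squared kernel, the matrix
$$\begin{pmatrix}1&1&0&0\\0&0&1&1\end{pmatrix} \tag{3}$$
is $\epsilon$-coherent for every $\epsilon$, with $\kappa=\sqrt2$. Yet its rows merge at $t=1$ and its columns at $t=1/\sqrt2$.

For unions of balls no shrinking is needed, and the error is of second order.

**Proposition 3.7.** *Under the hypotheses of Theorem 3.5, the filtrations $\bigcup_i\mathbb B(r_i,t)$ and $\bigcup_j\mathbb B(c_j,t)$ are interleaved with shift $\sqrt{\kappa^2t^2+\epsilon}$. The same shift therefore works for Vietoris–Rips homology in degree $0$. For $\kappa=1$ the error at scale $t>0$ is at most $\epsilon/(2t)$.*

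## 4 Optimality

We first construct point clouds in which adding barycenters makes a long-lived class appear almost as early as Proposition 3.4 permits. Write $\beta_k^{a,b}(P)$ for the rank of $H_k(\mathrm{VR}_a(P);\mathbb F_2)\to H_k(\mathrm{VR}_b(P);\mathbb F_2)$.

**Proposition 4.1.** *Let $t>0$ and $0<s<h(t)$. There are $k\ge1$ and $T\ge s$ such that, for every $T'\ge\max(t,T)$, some finite Euclidean sets $Q\subset P\subset\operatorname{Bar}(Q)$ satisfy*
$$\beta_k^{t,T'}(P)>\beta_k^{s,T}(Q).$$

*Proof sketch.* Take the points $\alpha e_i-\beta e_j$, $i\neq j$, in an orthonormal frame. For suitable $\alpha$ and $\beta$, the points indexed by $(i,j)$ and $(j,i)$ are more than $2s$ apart, while a symmetric family of barycenters has diameter less than $2t$. We carry this configuration around a large manifold so that loops permute the frame. The barycenters detect all homology of the manifold at scale $t$. A Stiefel–Whitney class prevents the original points from doing so at scale $s$.

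Next we turn such a pair into the rows and columns of one matrix.

**Proposition 4.2.** *Let $Q\subset P\subset\operatorname{Bar}(Q)$ be finite, and let $\gamma,H>0$. There are a finite set $F$, of diameter at most $\gamma$ and at distance at least $H$ from $P$, and a positive matrix with rows isometric to $P\cup F$ and columns isometric to $Q\cup F$. For suitable kernels this matrix is $\epsilon$-coherent, and $\phi$ and $\psi$ extend to mutually inverse affine isometries of the convex hulls.*

*Proof sketch.* Repeated points of $F$ make the second moment matrices of the two clouds equal. A bilinear pairing then reproduces both metrics exactly.

**Theorem 4.3.** *Fix $\epsilon>0$ and $\kappa\ge1$. Let $u$ be a shift such that $\mathrm{VR}(\mathcal R)$ and $\mathrm{VR}(\mathcal C)$ are $u$-interleaved for every choice of kernels and every $\epsilon$-coherent matrix with affine $\kappa$-Lipschitz barycentric maps. Then $u(t)\ge h(\kappa t)$ for all $t>0$.*

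*Proof sketch.* A smaller value of $u$ would force the reverse of the rank inequality in Proposition 4.1.

So $h$ is the exact answer under the original hypotheses too. The earlier error $\sqrt\epsilon$ is needed only in the limit $t\to0$.

## 5 The Squared Kernel

The examples above use specially chosen kernels. The training objective of Gaukstad et al. uses the *squared kernel*
$$w^{(i)}_j=M_{ij}^2/\|r_i\|^2,\qquad v^{(j)}_i=M_{ij}^2/\|c_j\|^2.$$
These weights are tied to Euclidean angles, which makes coherence much more restrictive.

**Proposition 5.1.** *Let $M$ be $\epsilon$-covered for the squared kernel. For two rows, or two columns, $x$ and $y$, put $d=\|x-y\|$ and $S=\sqrt{\|x\|^2+\|y\|^2}$. Then $d\le S$ and $d^3\ge S^2(d-2\eta)$.*

*Proof sketch.* The cosine of the angle between $x$ and $y$ is the overlap of their weights. Covering bounds the product of this overlap and $d$ by $2\eta$.

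Long rows are therefore either close together or nearly orthogonal. This can take the place of the Lipschitz assumption.

**Theorem 5.2.** *Let $M$ be $\epsilon$-covered for the squared kernel, and let $\delta\ge\frac{3\sqrt3}{4}\eta$.*

1. *Every component of $\mathrm{VR}_t(\mathcal R)$ is null-homotopic in $\mathrm{VR}_{t+2\delta}(\mathcal R)$, and likewise for $\mathcal C$.*
2. *The two filtrations are $\delta$-interleaved if and only if the persistent sets $\pi_0\mathrm{VR}(\mathcal R)$ and $\pi_0\mathrm{VR}(\mathcal C)$ are.*
3. *If $M$ is $\epsilon$-coherent and all row and column norms lie in $[\rho,\rho+b]$, with $\rho>0$, then the filtrations are $(\frac85\eta+b/\sqrt2)$-interleaved. If $\rho^2\ge20\epsilon$, the constant $\frac85$ improves to $\frac78$.*

*Proof sketch.* By Proposition 5.1, the point of least norm in a component becomes a cone point for it. When norms are large, rows and columns split into clusters, and the snapping maps match these clusters bijectively.

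**Remark 5.3.** The matrix (3) has $b=\sqrt2-1$ and bottleneck distance $b/\sqrt2$ in degree $0$, so the coefficient of $b$ is optimal.

The proofs for Sections 3 and 5 are unchanged if the row and column metrics are rescaled separately. Divide them by $\sqrt n$ and $\sqrt m$. Then diagonal scaling of $(M_{ij}^2)$ brings any positive matrix to a form with $b=0$ (Sinkhorn, 1967). If the scaled matrix is coherent, an interleaving follows with nothing further to check.

## 6 Discussion

Theorems 3.5 and 4.3 determine the interleaving that coherence and a Lipschitz constant guarantee. The lower bound ranges over all kernels, dimensions and homological degrees. Fixing one of these can give more, as Proposition 3.7 does in degree $0$. We have not determined the best shift in a fixed positive degree, and we do not claim that the coefficients of $\eta$ in Theorem 5.2 are optimal.

Theorem 5.2 also restricts what the squared kernel can represent. Every bar of positive degree has length at most $\frac{3\sqrt3}{2}\sqrt\epsilon$. A latent circle whose bar has length $\ell$ therefore forces $\epsilon\ge4\ell^2/27$. This supports the positive target variance used by Gaukstad et al., since driving $\epsilon$ to zero would erase the circle.

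## A Preliminaries

We use four classical results.

- **Jung's theorem.** A compact Euclidean set of diameter $D$ has a unique smallest enclosing ball, of radius at most $D/\sqrt2$. By uniqueness and compactness, this ball varies continuously with the set.
- **Kirszbraun's theorem.** A $\kappa$-Lipschitz map from a subset of $\mathbb R^n$ to $\mathbb R^m$ has a $\kappa$-Lipschitz extension to $\mathbb R^n$.
- **The carrier lemma** (Björner, 1995, Lemma 10.1). Assign a contractible subspace of the target to each simplex of a complex, preserving inclusions. Two maps that send every simplex into its assigned subspace are homotopic.
- **Stiefel–Whitney classes** (Milnor and Stasheff, 1974). The top class of a real vector bundle is natural under pullback and multiplicative under direct sums. It vanishes if the bundle has a nowhere zero section. For line bundles, $w_1$ is additive under tensor products.

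The Minkowski combination $(1-\lambda)K_0+\lambda K_1$ is jointly continuous in its arguments. It contains $K_0\cap K_1$, and its diameter is at most the larger of the two diameters. We call the resulting homotopies *linear*.

**Definition A.1.** A body $K$ has *depth $\nu\ge0$ at $x$* if it contains a ball $\mathbb B(p,a)$ with $a^2\ge\|p-x\|^2+\nu^2$.

**Lemma A.2.**

1. *If $K$ has depth $\nu$ at the mean of a finitely supported random point of variance at most $\nu^2$, then $K$ contains one of its values.*
2. *If $K_i$ has depth $\nu_i$ at $x_i$ for $i=0,1$, then $(1-\lambda)K_0+\lambda K_1$ has depth $(1-\lambda)\nu_0+\lambda\nu_1$ at $(1-\lambda)x_0+\lambda x_1$.*

*Proof.* For the first claim, (1) gives $\mathbb E\|p-\xi\|^2\le a^2$. For the second, centers and radii of balls combine linearly, and the condition $\|(p-x,\nu)\|\le a$ is convex in $(p,x,\nu,a)$. ∎

## B Proofs

### Proof of Proposition 3.3

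Send the barycenter of each simplex $\sigma$ to $\operatorname{conv}\sigma$, and extend over the barycentric subdivision by Minkowski combinations. A point of the simplex given by a flag $\sigma_0\subset\dots\subset\sigma_l$ goes to a body of diameter at most $2t$ containing $\sigma_0$. This defines $\Gamma$, compatibly with inclusions.

For $p\in P$, let $U_p=\{K\in X_t(P):p\in K\}$. Let $D_p\subset\mathrm{VR}_t(P)$ be the set of points whose barycentric coordinate at $p$ is maximal. It is the union of the flag simplices with $p\in\sigma_0$, so $\Gamma(D_p)\subset U_p$.

Choose $\gamma>0$ such that no distance in $P$ lies in $(2t,2t+2\gamma]$. Define $\Theta(K)$ to have barycentric coordinates proportional to $(\gamma-\operatorname{dist}(p,K))_+$. Its support is non-empty and has diameter below $2t+2\gamma$, so it is a simplex. Thus $\Theta:X_t(P)\to\mathrm{VR}_t(P)$ is continuous, and $\Theta(U_p)\subset D_p$.

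It follows that $\Gamma\Theta(K)\supset K\cap P$, so $\Gamma\Theta$ is linearly homotopic to the identity. Both $\Theta\Gamma$ and the identity send a flag simplex into $\bigcap_{p\in\sigma_0}D_p$. This set is star-shaped about the barycenter of $\sigma_0$, and it grows with the flag. The carrier lemma gives $\Theta\Gamma\simeq\mathrm{id}$. ∎

### Proof of Proposition 3.4

All quantities in (2) are continuous in $K$. For $x\in K$, the point $p=(1-\tau)x+\tau z$ satisfies $\|p-x\|^2+\epsilon\le a^2$, and $\mathbb B(p,a)\subset J(K)$. So **$J(K)$ has depth $\eta$ at every point of $K$**. In particular $K\subset J(K)$. By Lemma A.2, $J(K)$ meets $P$ whenever $K$ meets $\operatorname{Bar}(P)$.

Let $D=\operatorname{diam}K\le2t$. Then $\operatorname{diam}J(K)=(1-\tau)D+2a$, and Jung's theorem gives $\varrho\le D/\sqrt2\le\sqrt2t$.

If $\varrho\le\eta$, then $\tau=1$, and the diameter is at most $2\sqrt{\min(\epsilon,2t^2)+\epsilon}\le2h(t)$.

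If $\varrho>\eta$, then $t>\eta/\sqrt2$, $a=\sqrt2\eta$ and $\tau D=\eta D/\varrho\ge\sqrt2\eta$. The diameter is at most $D+\sqrt2\eta\le2h(t)$. ∎

### Proof of Theorem 3.5

By Proposition 3.3 it suffices to interleave $X(\mathcal R)$ and $X(\mathcal C)$.

**The maps.** Extend $\phi$ and $\psi$ to $\kappa$-Lipschitz maps of the ambient spaces. Write $\phi[K]=\operatorname{conv}\phi(K)$, and likewise for $\psi$. These operations are continuous and multiply diameters by at most $\kappa$. Put
$$f(K)=J(\phi[K]),\qquad g(K)=J(\psi[K]).$$
By locality and Proposition 3.4, $f$ maps $X_t(\mathcal R)$ to $X_{u(t)}(\mathcal C)$, and $g$ maps $X_t(\mathcal C)$ to $X_{u(t)}(\mathcal R)$. The formulas do not involve $t$, so they commute with inclusions.

**Reduction of the round trip.** By symmetry we treat only $gf$. Put $s=\kappa u(t)$ and $Y=X_s(\operatorname{Bar}(\mathcal R))$. We claim that $K\mapsto\psi[f(K)]$ is homotopic to the inclusion as a map $X_t(\mathcal R)\to Y$. Applying $J$ then gives $gf\simeq J$ in $X_{h(s)}(\mathcal R)$, where $h(s)=u(u(t))$. Since $K\subset J(K)$, the map $J$ is linearly homotopic to the inclusion. So the claim suffices.

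Write $f(K)=A+\mathbb B(0,a)$ as in (2), where $A$ is the shrunken copy of $\phi[K]$. Define
$$L_0=J(K),\qquad L_1=\psi[A]+\mathbb B(0,\kappa a),\qquad L_\lambda=(1-\lambda)L_0+\lambda L_1.$$
These bodies depend continuously on $K$. Their diameters are at most $2s$, because $h(t)\le s$ and $\operatorname{diam}L_1\le\kappa\operatorname{diam}f(K)$.

We have $K\subset L_0$ and $\psi[f(K)]\subset L_1$, and both $K$ and $\psi[f(K)]$ lie in $Y$. Linear homotopies in $Y$ therefore join them to $L_0$ and $L_1$. It remains to prove that $L_\lambda$ meets $\operatorname{Bar}(\mathcal R)$ for $0<\lambda<1$.

**The depth of $L_\lambda$.** Fix a row $r=r_i\in K$. Draw $j$ from $w^{(i)}$, and put
$$y=\psi(c_j),\qquad \bar y=\mathbb Ey,\qquad \nu=\sqrt{\operatorname{Var}y},\qquad d=\|y-r\|.$$
Covering gives $\mathbb Ed^2\le\epsilon$, and hence $\|\bar y-r\|\le\eta$. As in the proof of Proposition 3.4, some $p\in A$ has $\|p-\phi(r)\|^2+\epsilon\le a^2$. By (1) and locality,
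$$\|\psi(p)-\bar y\|^2+\nu^2=\mathbb E\|\psi(p)-\psi(c_j)\|^2\le\kappa^2\,\mathbb E\|p-c_j\|^2\le\kappa^2a^2.$$
So $L_1$ has depth $\nu$ at $\bar y$, while $L_0$ has depth $\eta$ at $r$. By Lemma A.2, $L_\lambda$ has depth $(1-\lambda)\eta+\lambda\nu$ at $(1-\lambda)r+\lambda\bar y$.

**A random barycenter.** For fixed $j$ and $\mu\in[0,1]$, the point $y_\mu=(1-\mu)r+\mu y$ is the mean of the measure $(1-\mu)\delta_r+\mu v^{(j)}$ on $\mathcal R$. By locality this measure has variance at most $\mu\epsilon+\mu(1-\mu)d^2$. Hence $y_\mu\in\operatorname{Bar}(\mathcal R)$ if $\mu=1$ or $\mu d^2\le\epsilon$.

Take $\mu=\lambda$ if $d\le\eta$, and $\mu=\lambda\epsilon/d^2$ otherwise. Given $j$, let $\xi=y_1$ with probability $(\lambda-\mu)/(1-\mu)$, and let $\xi=y_\mu$ otherwise. Then $\xi$ always lies in $\operatorname{Bar}(\mathcal R)$. Its conditional mean is $y_\lambda$, and its conditional variance is
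$$(\lambda-\mu)(1-\lambda)d^2=\lambda(1-\lambda)(d^2-\epsilon)_+.$$
Since $d-\eta\le\|y-\bar y\|$, the Cauchy–Schwarz inequality gives
$$\mathbb E(d^2-\epsilon)_+\le\mathbb E\big[(d+\eta)\|y-\bar y\|\big]\le2\eta\nu.$$
Therefore $\mathbb E\xi=(1-\lambda)r+\lambda\bar y$, and
$$\operatorname{Var}\xi\le\lambda^2\nu^2+2\lambda(1-\lambda)\eta\nu\le\big((1-\lambda)\eta+\lambda\nu\big)^2.$$
By Lemma A.2, $L_\lambda$ contains a value of $\xi$. This proves the claim.

**The snapping maps.** Locality gives $\|\Phi(r)-\phi(r)\|\le\eta$, so $\Phi$ is simplicial from scale $t$ to scale $\kappa t+\eta$. Put $f'(K)=\phi[K]+\mathbb B(0,\eta)$. For a row $r\in K$, both $f(K)$ and $f'(K)$ have depth $\eta$ at $\phi(r)$. By Lemma A.2, $f$ and $f'$ are linearly homotopic in $X_{\kappa t+\eta}(\mathcal C)$.

Let $\Phi'\simeq\Phi$ be the induced map of barycentric subdivisions. If $x$ lies in a flag simplex with least element $\sigma_0$, then both $f'\Gamma(x)$ and $\Gamma\Phi'(x)$ contain $\Phi(\sigma_0)$. Another linear homotopy gives $f\Gamma\simeq\Gamma\Phi$. The argument for $\Psi$ is the same. ∎

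### Proof of Proposition 3.7

Put $u(t)=\sqrt{\kappa^2t^2+\epsilon}$, and use the extended maps $\phi$ and $\psi$. Let $\|x-r\|\le t$ for a row $r$, and define $j$, $y$, $d$ and $y_\lambda$ as above. By (1), $\mathbb E\|\phi(x)-c_j\|^2\le u(t)^2$. So $\phi(x)$ is within $u(t)$ of $\mathcal C$.

For the round trip, let $x_\lambda=(1-\lambda)x+\lambda\psi\phi(x)$. Convexity gives
$$\mathbb E\|x_\lambda-y_\lambda\|^2\le(1-\lambda)t^2+\lambda\kappa^2u(t)^2\le\kappa^2u(t)^2.$$
Apply (1) to $(1-\lambda)\delta_r+\lambda v^{(j)}$ and average over $j$. This yields
$$\operatorname{dist}(x_\lambda,\mathcal R)^2\le\kappa^2u(t)^2+\lambda\epsilon+\lambda(1-\lambda)\mathbb Ed^2\le u(u(t))^2,$$
so $x_\lambda$ is the required homotopy. The other direction is symmetric. Finally, the components of a union of $t$-balls correspond naturally to those of $\mathrm{VR}_t$. ∎

### Proof of Proposition 4.1

**Parameters.** Start from
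$$(\alpha,\beta,\theta)=\begin{cases}\big(h(t)/\sqrt2,\ h(t)/\sqrt2,\ 2t/h(t)\big),&t\le\eta/\sqrt2,\\ (\sqrt2t,\ \eta,\ 1),&t\ge\eta/\sqrt2.\end{cases}$$
In both cases $0<\theta\le1$, $\theta\alpha=\sqrt2t$, $\alpha^2+\beta^2-\theta^2\alpha^2=\epsilon$ and $\alpha+\beta=\sqrt2h(t)$.

Multiply $\alpha$ and $\beta$ by a common factor slightly below $1$, and then take $N=2^q$ large. With $\alpha_N=\alpha+\beta/(N-1)$, we obtain
$$\theta\alpha_N<\sqrt2t,\qquad \alpha^2+\beta^2-\theta^2\alpha_N^2(1-1/N)\le\epsilon,\qquad \alpha+\beta>\sqrt2s.$$
Set $k=\binom N2$ and $T=4s+\alpha+\beta$. Fix $0<\zeta<k^{-1/2}$ with $2s+2\zeta<\sqrt2(\alpha+\beta)$. Now let $T'$ be given.

**The frame.** The group $G=(\mathbb Z/2)^q$ acts freely on $E=(S^k)^q$ by the antipodal maps of the factors. Let $B=E/G=(\mathbb{RP}^k)^q$, and write $[z]$ for the orbit of $z$. Put
$$e(z)=\bigotimes_{l=1}^q\tfrac1{\sqrt2}(1,z_l).$$
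Since $\langle e(z),e(z')\rangle=\prod_l\frac12(1+\langle z_l,z_l'\rangle)$, the $N$ vectors $e(gz)$, $g\in G$, are orthonormal. Let $\bar e(z)$ be their average. For $g\neq1$ define
$$c(z,g)=\alpha e(z)-\beta e(gz),\qquad \omega(z,g)=e(z)\wedge e(gz),$$
and put
$$x(z)=\theta\alpha_N\big(e(z)-\bar e(z)\big)+(\alpha-\beta)\bar e(z).$$

The average of $c(z,g)$ over $g\ne1$ is $\alpha_N(e(z)-\bar e(z))+(\alpha-\beta)\bar e(z)$. Averaging also over the orbit of $z$ gives $(\alpha-\beta)\bar e(z)$. The mixture of these two uniform measures, with weights $\theta$ and $1-\theta$, has mean $x(z)$. Its variance is
$$\alpha^2+\beta^2-\|x(z)\|^2\le\alpha^2+\beta^2-\theta^2\alpha_N^2(1-1/N)\le\epsilon.$$
Moreover, $\|x(z)-x(gz)\|=\sqrt2\theta\alpha_N<2t$ for $g\ne1$.

**The point clouds.** Embed $B$ smoothly in a Euclidean space. By compactness and the tubular neighborhood theorem, a large dilation of the embedding has two properties.

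- (a) The nearest point projection $\pi$ onto $B$ is defined and continuous within distance $4T'$ of $B$.
- (b) If $b\in B$ and $\|[z]-b\|\le4s$, then some $z'$ with $[z']=b$ satisfies $\|c(z,g)-c(z',g)\|\le\zeta$ and $\|\omega(z,g)-\omega(z',g)\|\le\zeta$ for all $g\ne1$.

By compactness again, there is $0<\gamma\le s$ such that $([z],x(z))$ and $([z'],x(z'))$ are within $2t$ whenever $\|[z]-[z']\|\le\gamma$. Triangulate $B$ by simplices of diameter at most $\gamma$, and let $Z\subset E$ be the preimage of the vertex set. Define
$$Q=\{([z],c(z,g)):z\in Z,\ g\ne1\},\qquad P=Q\cup\{([z],x(z)):z\in Z\}.$$
Then $Q\subset P\subset\operatorname{Bar}(Q)$. Since $\alpha,\beta>0$, each point of $Q$ determines its pair $(z,g)$.

Define $p:\mathrm{VR}_{T'}(P)\to B$ by extending the first component affinely over simplices and applying $\pi$. If the first components of the vertices of a simplex have diameter at most $D$, then $p$ maps that simplex to within $2D$ of each of them. Let $p_Q$ be the restriction of $p$ to $\mathrm{VR}_s(Q)$. All homology below has coefficients in $\mathbb F_2$.

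**Step 1: $\beta_k^{t,T'}(P)\ge\dim H_k(B)$.** Choose a lift $z_v$ of every vertex $v$ of $B$. The rule $v\mapsto(v,x(z_v))$ defines a simplicial map $\iota:B\to\mathrm{VR}_t(P)$. The map $p\iota$ moves points by at most $3\gamma$. Projecting straight segments by $\pi$ shows that $p\iota\simeq\mathrm{id}$, and the bound follows.

**Step 2: $\beta_k^{s,T}(Q)\le\operatorname{rank}H_k(p_Q)$.** Fix $g_0\ne1$. The rule $v\mapsto(v,c(z_v,g_0))$ defines a simplicial map $\iota':B\to\mathrm{VR}_T(Q)$. For $y\in\mathrm{VR}_s(Q)$, all vertices supporting $y$ or $\iota'p_Q(y)$ lie within $4s+\alpha+\beta=T$ of $(p_Q(y),0)$. They therefore span a simplex of $\mathrm{VR}_T(Q)$. So the inclusion is homotopic to $\iota'p_Q$, and the bound follows.

**Step 3: $H_k(p_Q)$ is not surjective.** Let $V\to B$ be the bundle with fiber $\operatorname{span}\{e(z):[z]=b\}$ over $b$. It is associated with the regular representation of $G$. Hence it is a sum of $N$ line bundles whose first Stiefel–Whitney classes are the $N$ distinct linear forms $\ell_1,\dots,\ell_N$ in
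$$H^*(B)=\mathbb F_2[X_1,\dots,X_q]/(X_1^{k+1},\dots,X_q^{k+1}).$$
The bundle $W=\Lambda^2V$ has rank $k$, and
$$w_k(W)=\prod_{i<j}(\ell_i+\ell_j)\neq0.$$
Indeed, the product is a non-zero polynomial of degree $k$, and the relations begin in degree $k+1$.

We construct a nowhere zero section of $p_Q^*W$. For a point $y=\sum_l\lambda_l([z_l],c(z_l,g_l))$ of $\mathrm{VR}_s(Q)$ with all $\lambda_l>0$, put $\Omega(y)=\sum_l\lambda_l\omega(z_l,g_l)$. The orthogonal projection of $\Omega(y)$ onto the fiber $W_{p_Q(y)}$ is a continuous section.

To see that it does not vanish at $y$, choose points $z_l'$ over $p_Q(y)$ by (b). Up to sign, the vectors $\omega(z_l',g_l)$ belong to one orthonormal basis of that fiber. Suppose two of them were opposite. The corresponding vectors $c(z_l',g_l)$ would be $\alpha e-\beta e'$ and $\alpha e'-\beta e$ for some orthonormal $e,e'$. Their distance would be $\sqrt2(\alpha+\beta)>2s+2\zeta$, which is impossible because the original vertices are within $2s$.

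So $\sum_l\lambda_l\omega(z_l',g_l)$ is a convex combination of at most $k$ orthonormal vectors, and its norm is at least $k^{-1/2}$. It lies in the fiber and is within $\zeta<k^{-1/2}$ of $\Omega(y)$. Hence the projection of $\Omega(y)$ is non-zero.

It follows that $p_Q^*w_k(W)=0$. So $H^k(p_Q)$ is not injective, and $H_k(p_Q)$ is not surjective. The three steps together prove the proposition. ∎

### Proof of Proposition 4.2

Translate $P$ and $Q$ so that $P$ has distance at least $H+\gamma$ from the origin. Choose an integer $\ell$ so large that $F=\{x/\ell:x\in P\setminus Q\}$ lies in $\mathbb B(0,\gamma/2)$.

Let $(x_i)$ list each point of $P\cup F$ once. Let $(y_j)$ list each point of $Q$ once and each point of $F$ exactly $\ell^2+1$ times. Then
$$\sum_ix_ix_i^{\mathsf T}=\sum_jy_jy_j^{\mathsf T}=:\Sigma.$$
Restrict to the range of $\Sigma$, which contains both lists, and put
$$M_{ij}=C+\langle x_i,\Sigma^{-1/2}y_j\rangle,$$
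with $C$ large enough that all entries are positive. For every vector $x$ in this range, $\sum_j\langle x,\Sigma^{-1/2}y_j\rangle^2=\|x\|^2$. So $x_i\mapsto r_i$ is the restriction of an affine isometry. By symmetry, so is $y_j\mapsto c_j$.

Give the row of $x\in P\setminus Q$ a measure on $Q$ with mean $x$ and variance at most $\epsilon$. Give every other row, and every column, a point mass at a copy of the same point on the other side. Equal vectors receive equal weights, so a partition of unity extends these finitely many values to continuous kernels.

Under the two isometries, $\phi$ and $\psi$ are restrictions of the identity of $\operatorname{conv}(P\cup F)=\operatorname{conv}(Q\cup F)$. Each sum in Definition 3.1 is then zero or one of the chosen variances. ∎

### Proof of Theorem 4.3

Suppose that $s=u(t_0)<h(\kappa t_0)$ for some $t_0>0$. Choose $\kappa'=\sqrt{l/l'}\in[1,\kappa]$, with $l$ and $l'$ positive integers, such that $s<h(\kappa't_0)$. Apply Proposition 4.1 with $t=\kappa't_0$ and $T'=\kappa'u(T)$. Then apply Proposition 4.2 with $\gamma=t_0$ and $H=3T'$. At all scales in $[t_0,T']$, the set $F$ spans an isolated simplex and contributes nothing to $H_k$.

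Repeat every row $l$ times and every column $l'$ times, divide the matrix by $\sqrt l$, and place all weights on first copies. Column distances are unchanged, and row distances are divided by $\kappa'$. The new matrix is $\epsilon$-coherent, and its barycentric maps are affine and $\kappa$-Lipschitz.

A $u$-interleaving factors the inclusion, up to homotopy, as
$$\mathrm{VR}_{t_0}(\mathcal R)\to\mathrm{VR}_s(\mathcal C)\hookrightarrow\mathrm{VR}_T(\mathcal C)\to\mathrm{VR}_{u(T)}(\mathcal R).$$
Hence $\beta_k^{t,T'}(P)\le\beta_k^{s,T}(Q)$, a contradiction. ∎

### Proof of Proposition 5.1

Let $x$ and $y$ be rows with weights $w$ and $w'$, and let $\vartheta$ be the angle between them. Then $\cos\vartheta=\sum_j\sqrt{w_jw_j'}$.

Suppose that vectors $a$, $a'$ and $q_j$ satisfy $\sum_jw_j\|a-q_j\|^2\le\epsilon$ and $\sum_jw_j'\|a'-q_j\|^2\le\epsilon$. The triangle and Cauchy–Schwarz inequalities give
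$$\|a-a'\|\cos\vartheta\le\sum_j\sqrt{w_jw_j'}\,\big(\|a-q_j\|+\|a'-q_j\|\big)\le2\eta. \tag{4}$$
By covering, this applies to $a=x$, $a'=y$ and $q_j=\psi(c_j)$. So $d\cos\vartheta\le2\eta$. Also
$$S^2\ge d^2=S^2-2\|x\|\|y\|\cos\vartheta\ge S^2(1-\cos\vartheta). \tag{5}$$
Multiplying the last inequality by $d$ completes the proof. Columns are treated in the same way. ∎

### Proof of Theorem 5.2

Rescale so that $\eta=1$.

**Part 1.** For $d\ge3$,
$$\frac{d^3}{d-2}=d^2+2d+4+\frac8{d-2}\le d^2+2d+12\le(d+3\sqrt3-3)^2.$$
The last inequality is an equality at $d=3$, and the right side grows faster. By Proposition 5.1, any pair with $d\ge3$ therefore has $S\le d+3\sqrt3-3$.

Let $o$ be a vertex of least norm in a component of $\mathrm{VR}_t(\mathcal R)$. Let $x$ be a vertex of that component with $\|x-o\|\ge3$. On an edge path from $x$ to $o$, let $y$ be the first vertex with $\|x-y\|\ge3$. Then $\|x-y\|\le3+2t$, and so
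$$\|x-o\|\le\sqrt{\|x\|^2+\|o\|^2}\le\sqrt{\|x\|^2+\|y\|^2}\le2t+3\sqrt3.$$
The final bound also holds when $\|x-o\|<3$. Hence the cone on the component with apex $o$ lies in $\mathrm{VR}_{t+2\delta}(\mathcal R)$. The same argument applies to $\mathcal C$.

**Part 2.** An interleaving of spaces induces one on $\pi_0$. Conversely, given an interleaving on $\pi_0$, map each component constantly to a vertex of its prescribed image. All required diagrams commute on $\pi_0$. Every route through these diagrams is null-homotopic on each component, either by construction or by Part 1. Two such maps that agree on $\pi_0$ are homotopic.

**Part 3.** Suppose first that $\rho^2<20$, and put $\delta'=\frac85+b/\sqrt2$. Both clouds have diameter at most $\sqrt2(\rho+b)\le4\delta'$. Both complexes are thus full simplices from scale $2\delta'$ on, and constant maps give a $\delta'$-interleaving.

Now let $\rho^2\ge20$, so that $S^2\ge40$ for every pair. The convex function $d^3-40(d-2)$ is negative at $7/3$ and at $14/3$. By Proposition 5.1, no distance lies in $[7/3,14/3]$. Being within distance $14/3$ is therefore an equivalence relation $\sim$ on each cloud. Its classes, the *clusters*, have diameter below $7/3$.

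If $r\sim r'$, then (5) gives $\cos\vartheta\ge1-49/360>6/7$. By locality we may apply (4) with $a=\phi(r)$, $a'=\phi(r')$ and $q_j=c_j$. This gives $\|\phi(r)-\phi(r')\|\le7/3$, and so $\|\Phi(r)-\Phi(r')\|\le13/3$. Thus $\Phi$ respects clusters, and by symmetry so does $\Psi$.

For each row $r$, adding the locality and covering inequalities yields an index $j$ with
$$\|c_j-\phi(r)\|^2+\|r-\psi(c_j)\|^2\le2.$$
Both $\|c_j-\Phi(r)\|$ and $\|r-\Psi(c_j)\|$ are then at most $1+\sqrt2$. Hence $\Psi\Phi(r)\sim\Psi(c_j)\sim r$. With the dual statement, this shows that $\Phi$ and $\Psi$ induce inverse bijections on clusters.

For two points in different clusters, Proposition 5.1 gives
$$S-d\le\frac{S^2-d^2}{2d}\le\frac d{d-2}\le\frac74.$$
All such distances, in either cloud, therefore lie in $[\sqrt2\rho-\frac74,\ \sqrt2(\rho+b)]$. This interval has length $2\delta''$, where $\delta''=\frac78+b/\sqrt2$.

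Let $f$ and $g$ send each cluster to one point of its matched cluster. Each map increases distances by at most $2\delta''$, so it is simplicial with shift $\delta''$. The composites $gf$ and $fg$ move points by less than $7/3\le4\delta''$. Hence a simplex at scale $t$ and its image under the relevant composite together span a simplex at scale $t+2\delta''$. The composites are therefore homotopic to the inclusions, and $f$ and $g$ form a $\delta''$-interleaving. ∎
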